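# The price of minimally supported designs in active-controlled dose finding for exponential families

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dette, Kettelhake and Bretz (2015) determined locally $D$-optimal designs for active-controlled dose finding under four response distributions. All these designs use the smallest possible number of doses. We ask how far this extends to an arbitrary one-parameter natural exponential family, for models whose gradient is a weighted polynomial system of degree $n$. In the EMAX model ($n=2$), three suitably chosen doses and the control always achieve $D$-efficiency at least $\sqrt3/2$. This constant is sharp even for count data, and optimality can require five doses. For general $n$, the best design with $n+1$ doses attains at least $(2/3)^n$ times the optimal determinant. We construct count distributions, with a suitably scaled mean, for which this fraction tends to $(3/4)^n$ and optimality requires $2n+1$ doses. We also determine the worst-case efficiency of every design for estimating the target dose.

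## 1 Introduction

Each dose level in a clinical trial adds a treatment arm, so designs with few doses are attractive. A design is called minimally supported if it has as many doses as the dose response curve has parameters. Optimal designs often have this property [see de la Garza (1954), Yang (2010), Dette and Melas (2011)], but the known sufficient conditions restrict how the variance depends on the dose.

For studies with an active control, Dette, Kettelhake and Bretz (2015) developed a design theory for general exponential families. For normal, binomial, Poisson and negative binomial responses they found that two doses are $D$-optimal in the Michaelis-Menten model and three in the EMAX model. We show that these conclusions fail for general exponential families, and we determine exactly what remains true.

The closest earlier results come from convex geometry. Consider $s$ parameters and a $D$-optimal design with $N$ support points. Pełczyński and Szarek (1991) showed, in this language, that some $s$ of these points attain the fraction
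$$(N/s)^s\Big/\binom Ns \tag{1.1}$$
of the optimal determinant [see also González Merino and Schymura (2020), Theorem 1.5]. For our models $s=n+1$ and $N\le2n+1$, so (1.1) gives $3/4$ for $n=1$, $25/54$ for $n=2$, and $2^{-n+o(n)}$ in general. For $n=2$, Proposition 4.1 of Aliev (2024) improves this to $5/9$.

We obtain the sharp value $9/16$ for $n=2$. For general $n$ we raise the exponential rate from $1/2$ to $2/3$ and show that it cannot exceed $3/4$. The new rate uses the position of the doses on the real line, which (1.1) ignores. For $n\ge3$ we do not determine the exact constant.

In Section 2 we introduce the model and show that count distributions can imitate any finitely supported efficiency function. Section 3 treats $D$-optimality and Section 4 the target dose. The proofs are collected in the Appendix. Throughout, designs are approximate and optimality is local.

## 2 Active-controlled studies with an arbitrary variance function

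The response at dose $d\in\mathcal D=[L,R]$ belongs to a one-parameter natural exponential family with variance function $V$. Its mean is $c\,\eta(d,\theta)$ and lies in the open domain of means. Here $\theta\in\mathbb R^{n+1}$ is unknown and $c>0$ is a known scale factor. The responses to the active control come from the same family, with a separate unknown mean $\mu$.

We fix $\theta$ and assume that $\eta(d)=\eta(d,\theta)$ is positive, continuous and strictly increasing. We say that the model has *degree* $n\ge1$ if
$$g(d)=\frac{\partial}{\partial\theta}\eta(d,\theta)=h(d)\,A\,\big(1,x(d),\dots,x(d)^n\big)^T, \tag{2.1}$$
where $A$ is nonsingular, $h$ is continuous without zeros, and $x$ is continuous and strictly monotone.

**Example 2.1.**

(a) The Michaelis-Menten model $\vartheta_1d/(\vartheta_2+d)$ with $L>0$ has degree 1, with $h(d)=x(d)=d/(\vartheta_2+d)$.

(b) The EMAX model $\vartheta_0+\vartheta_1d/(\vartheta_2+d)$ has degree 2, with the same $x$ and $h=1$.

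(c) An intercept plus $k$ EMAX terms with distinct half-maximal doses has degree $2k$. A log-linear model with a polynomial predictor of degree $n$ has degree $n$.

In all these examples the factor $c$ can be absorbed in the parameters.

A design $\xi$ has a weight $w$ at the control and induces a design $\tilde\xi$ on $\mathcal D$. Up to a constant factor, the determinant of its information matrix is
$$w(1-w)^{n+1}\det M_\lambda(\tilde\xi),\qquad M_\lambda(\tilde\xi)=\int\lambda(d)\,g(d)g(d)^T\,d\tilde\xi(d),$$
where the efficiency function $\lambda(d)$ is proportional to $1/V(c\eta(d))$. The best control weight is $w=1/(n+2)$ for every nonsingular $\tilde\xi$, as in Corollary 2.1 of Dette et al. (2015).

Let $\Delta_k(\lambda)$ be the maximum of $\det M_\lambda(\tilde\xi)$ over designs with at most $k$ doses. It is classical that $2n+1$ doses suffice for optimality. Indeed, the matrices $g(d)g(d)^T$ span a space of dimension $2n+1$. By Carathéodory's theorem, the optimal matrix $M$ is a positive combination of the matrices $\lambda gg^T$ at no more than $2n+1$ optimal support points. The coefficients sum to one, because $\lambda g^TM^{-1}g=n+1$ at these points [see Kiefer and Wolfowitz (1960)].

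Consequently, the best minimally supported design has $D$-efficiency
$$\rho(\lambda)^{1/(n+2)},\qquad\text{where }\ \rho(\lambda)=\Delta_{n+1}(\lambda)/\Delta_{2n+1}(\lambda). \tag{2.2}$$

The next result shows how little the exponential family assumption says about $\lambda$.

**Lemma 2.1.** *Let $d_1,\dots,d_r\in(L,R)$ be distinct. Let $\lambda_0$ be positive at these doses and zero elsewhere. For small $\varepsilon>0$ there are natural exponential families on $\mathbb N_0$, with variance functions $V_\varepsilon$, and factors $c_\varepsilon>0$ such that $\lambda_\varepsilon(d)=\varepsilon/V_\varepsilon(c_\varepsilon\eta(d))$ has the following properties as $\varepsilon\to0$.*

*(i) There are doses $d_i^\varepsilon\to d_i$ with $\lambda_\varepsilon(d_i^\varepsilon)\to\lambda_0(d_i)$, and $d_1^\varepsilon=d_1$.*

*(ii) If $d^\varepsilon\to d$ along a sequence, then $\limsup\lambda_\varepsilon(d^\varepsilon)\le\lambda_0(d)$.*

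*(iii) $\Delta_k(\lambda_\varepsilon)\to\Delta_k(\lambda_0)$ for every $k$.*

## 3 $D$-optimal designs for the Michaelis-Menten, EMAX and higher degree models

We begin with the guarantee. The doses that achieve it may depend on the distribution.

**Theorem 3.1.** *In a model of degree $n$, every positive continuous efficiency function satisfies*

*(a) $\rho(\lambda)\ge(3/4)^n$ if $n=1$ or $n=2$;*

*(b) $\rho(\lambda)\ge(2/3)^n$ if $n\ge3$.*

The case $n=1$ is (1.1). The second result limits any improvement.

**Theorem 3.2.** *For every model of degree $n$ and every $\delta>0$, there are a factor $c>0$ and a natural exponential family on $\mathbb N_0$ such that*
$$\rho(\lambda)\le(3/4)^n+\delta$$
*and every locally $D$-optimal design uses at least $2n+1$ doses of the new drug.*

**Corollary 3.1.** *Fix a model of degree $n$. Let $e_n$ be the infimum, over all natural exponential families and admissible factors $c$, of the $D$-efficiency of the best minimally supported design with an active control. Then*
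$$e_1=(3/4)^{1/3},\qquad e_2=\sqrt3/2,\qquad (2/3)^{n/(n+2)}\le e_n\le(3/4)^{n/(n+2)}\quad(n\ge3).$$
*The same statements hold if only families on $\mathbb N_0$ are admitted.*

Thus the two-dose and three-dose structures in Theorems 3.1 and 3.2 of Dette et al. (2015) carry over with worst-case losses of $9.1\%$ and $13.4\%$. Full optimality can require three and five doses, respectively. Table 1 compares the bounds.

| degree | earlier lower bound | Theorem 3.1 | upper bound, Theorem 3.2 |
|---|---|---|---|
| 1 (Michaelis-Menten) | 0.909 | 0.909 | 0.909 |
| 2 (EMAX) | 0.863 | 0.866 | 0.866 |
| 3 | 0.768 | 0.784 | 0.841 |
| 4 | 0.729 | 0.763 | 0.825 |
| $n\to\infty$ | 1/2 | 2/3 | 3/4 |

*Table 1: Bounds for $e_n$. The earlier bounds follow from (1.1) and, for $n=2$, from Aliev (2024).*

**Remark 3.1.** Theorem 3.1 concerns weighted polynomial regression with an arbitrary efficiency function. It therefore also covers other link functions, such as an EMAX curve for the success probability of a negative binomial distribution. Further parameters whose information forms a separate block that is free of the dose, such as normal variances, only decrease the exponent in (2.2).

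**Remark 3.2.** The proof for $n=2$ applies to any five vectors in $\mathbb R^3$. If they have unit length and $\sum p_iv_iv_i^T=I_3$ with $p_i\ge0$, then three of them have determinant at least $3/4$ in absolute value. The limiting configuration in the proof of Theorem 3.2 shows that this is sharp. In the notation of González Merino and Schymura (2020), $\mathrm{DR}(5,3,3)=1/8$. To our recollection this value is conjectured in their paper.

## 4 Designs for estimating the target dose

Suppose that $\mu=c\eta(d^*)$ for a fixed dose $d^*\in(L,R)$, and put $g_*=g(d^*)$. Let $\xi$ have weights $w_i$ at the doses $d_i$ and weight $w$ at the control. By Theorem 4.1 of Dette et al. (2015), the asymptotic variance for estimating $d^*$ is proportional to
$$\Psi(\xi)=g_*^T\Big(\sum_iw_i\frac{\lambda(d_i)}{\lambda(d^*)}\,g(d_i)g(d_i)^T\Big)^-g_*+\frac1w. \tag{4.1}$$
We set $\Psi(\xi)=\infty$ if $w=0$ or if $g_*$ is outside the range of the matrix. The AC-efficiency of $\xi$ is $\inf_{\xi'}\Psi(\xi')/\Psi(\xi)$.

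These authors warned that a design computed under the wrong distribution may be inefficient for this problem. The following result gives the worst case for every design.

**Theorem 4.1.** *In a model of degree $n$, let $\xi$ have weight $w$ at the control and weight $w_*$ at $d^*$. The infimum of its AC-efficiency over all natural exponential families and admissible factors $c$ is*
$$\frac{ww_*}{w+w_*},$$
*read as $0$ if $ww_*=0$. The infimum is unchanged if only families on $\mathbb N_0$ are admitted.*

Hence no design guarantees more than $1/4$. The only design attaining this value divides the patients equally between $d^*$ and the control. In the EMAX model it is also the AC-optimal design for normal responses with equal variances.

## 5 Conclusions

Minimal support is not a consequence of the exponential family assumption. Count data can require all $2n+1$ doses allowed by Carathéodory's theorem. Nevertheless, in models of the form (2.1), the best minimally supported design always has $D$-efficiency above $2/3$. For the Michaelis-Menten and EMAX models the exact guarantees are $(3/4)^{1/3}$ and $\sqrt3/2$.

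Our extremal families have large means and are strongly underdispersed. They mark the limits of a general theory and are not proposed as models for clinical data. We conjecture that $\rho(\lambda)\ge(3/4)^n$ also holds for $n\ge3$, but we have not proved this.

## 6 Appendix: proofs

### Proof of Lemma 2.1

For small $\varepsilon$, the integers $y_i=\lfloor\eta(d_i)/\varepsilon\rfloor$ are positive and distinct. Put $\gamma_{y_i}=\varepsilon/(2\lambda_0(d_i))$, and $\gamma_y=\sqrt\varepsilon$ for all other $y\ge1$. Define
$$a_0=a_1=1,\qquad a_{y-1}a_{y+1}=\gamma_y^2a_y^2\quad(y\ge1).$$
Since $a_{y+1}/a_y\to0$, the probabilities $P_y\propto a_ye^{\zeta y}$, $\zeta\in\mathbb R$, form a natural exponential family with domain of means $(0,\infty)$.

Choose $\zeta$ so that $P_{y_i-1}=P_{y_i+1}=\gamma_{y_i}P_{y_i}$, and let $m_i$ be the corresponding mean. Log-concavity gives $P_{y_i\pm l}\le\gamma_{y_i}^l$. Therefore
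$$V_\varepsilon(m_i)+(m_i-y_i)^2\le2\sum_{l\ge1}l^2\gamma_{y_i}^l=(1+o(1))\frac{\varepsilon}{\lambda_0(d_i)}. \tag{6.1}$$
Set $c_\varepsilon=m_1/\eta(d_1)$ and $d_i^\varepsilon=\eta^{-1}(m_i/c_\varepsilon)$. Then $\varepsilon c_\varepsilon\to1$, $d_i^\varepsilon\to d_i$ and $d_1^\varepsilon=d_1$.

To prove (ii), it suffices to consider sequences along which $\lambda_\varepsilon(d^\varepsilon)$ is bounded away from zero. The distribution with mean $m=c_\varepsilon\eta(d^\varepsilon)$ then has variance
$$v=\sum_{j<k}P_jP_k(j-k)^2=O(\varepsilon).$$
Let $y$ be a mode. From $v\ge(1-P_y)/2$ and $v\ge P_y(m-y)^2$ we get $P_y\to1$ and $m-y\to0$. In particular $y\ge1$ eventually, and
$$v\ge P_y(P_{y-1}+P_{y+1})\ge2\gamma_yP_y^2.$$
This excludes $\gamma_y=\sqrt\varepsilon$. Hence $y=y_i$ and $d=d_i$ for some $i$, and $\limsup\varepsilon/v\le\lambda_0(d_i)$. This proves (ii), and with (6.1) also (i).

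Part (i) gives $\liminf\Delta_k(\lambda_\varepsilon)\ge\Delta_k(\lambda_0)$. For the converse, take optimal $k$-point designs, pass to a subsequence along which the doses and weights converge, and apply (ii). $\Box$

### Proof of Theorem 3.1

Take a $D$-optimal design $\tilde\xi$ with $N\le2n+1$ doses $d_1<\dots<d_N$ and weights $p_i/(n+1)$. Thus $\sum p_i=n+1$. Write $x_i=x(d_i)$ and
$$v_i=\sqrt{\lambda(d_i)}\,h(d_i)\,(1,x_i,\dots,x_i^n)^T.$$
For $|J|=n+1$, let $D(J)=\det(v_j:j\in J)^2$. By the Cauchy-Binet formula,
$$Z:=\det\sum_ip_iv_iv_i^T=\sum_JD(J)\prod_{j\in J}p_j. \tag{6.2}$$
The uniform design on $J$ attains the fraction $D(J)/Z$ of the optimal determinant. It therefore suffices to bound $Z/D_{\max}$, where $D_{\max}=\max_JD(J)$.

**Part (a).** For $n=1$ we have $Z/D_{\max}\le\sum_{i<j}p_ip_j\le4/3$.

For $n=2$ we use the following lemma. Aliev (2024) studied the same maximization for particular coefficients, and the pentagon configurations below are his "peculiar sets".

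**Lemma 6.1.** *Let $z_1,\dots,z_5\in\mathbb R^2$ satisfy $\delta_{ij}=|\det(z_i,z_j)|\le1$, and let $c_{ij}>0$. Then there is a partition of $\{1,\dots,5\}$ into three classes such that*
$$\sum_{i<j}c_{ij}\delta_{ij}^2\le\sum_{\substack{i<j\\ \text{in different classes}}}c_{ij}.$$

*Proof.* The left side has a maximizer. Indeed, after scaling and an area-preserving linear map, a pair with largest determinant is the standard basis, and all vectors lie in $[-1,1]^2$. If a maximizer has at most three directions, we group the vectors by direction and refine the partition if necessary.

Suppose that it has at least four directions. With the other vectors fixed, the objective is strictly convex in $z_i$, and $z_i$ ranges over a bounded polygon. So $z_i$ is a vertex, which means that $\delta_{ij}=1$ for two non-parallel vectors $z_j$. It follows that parallel vectors agree up to sign.

Represent the $k\in\{4,5\}$ directions, in angular order, by the vertices of a convex $k$-gon. Join two vertices by an edge if the corresponding $\delta$ equals 1. Every vertex has degree at least two. For $a,b,c,d$ in cyclic order, the Plücker relation
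$$\delta_{ac}\delta_{bd}=\delta_{ab}\delta_{cd}+\delta_{ad}\delta_{bc} \tag{6.3}$$
shows that edges without a common vertex must cross.

If the side $12$ were an edge, every edge would contain $1$ or $2$. Then $3$ and $k$ would be joined to both, and the edges $23$ and $1k$ would not cross. Hence no side is an edge. This forces $k=5$, with all five diagonals being edges.

Put $u_j=\delta_{j,j+1}\in(0,1)$ and $\omega_j=u_ju_{j+2}u_{j+3}$, with indices modulo 5. By (6.3), $u_{j-1}u_{j+1}=1-u_j$. This gives $\omega_j=u_{j+2}+u_{j+3}-1$ and
$$\omega_{j-1}+\omega_{j+1}=(1-u_j)(1+\omega_j)\le1-u_j^2. \tag{6.4}$$
Moreover,
$$u_2+u_5=1+u_2u_5-(1-u_2)(1-u_5)=2-u_1-u_1\omega_1.$$
Hence $\sum u_j=3+\omega_1(1-u_1)\ge3$, and $\sum\omega_j=2\sum u_j-5\ge1$.

Choose the partition $\{j-1,j\},\{j+1,j+2\},\{j+3\}$ with probability proportional to $\omega_j$. The ends of a diagonal are always separated. By (6.4), $j$ and $j+1$ are separated with probability at least $u_j^2$. Taking expectations proves the lemma. $\Box$

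We may assume $N=5$, by repeating a dose and splitting its weight. The $3\times3$ minors of $(v_1,\dots,v_5)$ are, up to sign and a common factor, the complementary $2\times2$ minors of a basis of its kernel. So there are vectors $z_i$ as in Lemma 6.1 with
$$Z/D_{\max}=\sum_{i<j}\delta_{ij}^2\prod_{k\ne i,j}p_k.$$
Up to relabelling, there are two partitions to consider. For $\{1,2\},\{3,4\},\{5\}$, put $\sigma=3-p_5$. The bound from the lemma is
$$(p_1+p_2)(p_3+p_4)p_5+(p_1+p_2)p_3p_4+(p_3+p_4)p_1p_2\le\frac{\sigma^2}4\Big(3-\frac{3\sigma}4\Big)\le\frac{16}9.$$
For $\{1,2,3\},\{4\},\{5\}$, put $\sigma=p_1+p_2+p_3$. The bound is
$$(p_1p_2+p_1p_3+p_2p_3)(3-\sigma)+p_1p_2p_3\le\sigma^2-\frac{8\sigma^3}{27}\le\frac{27}{16}<\frac{16}9.$$
This proves part (a).

**Part (b).** We compare two random sets of $n+1$ doses with the same inclusion probabilities.

*Step 1: the two samples.* Let $S$ have the distribution $P(S=J)=D(J)\prod_{j\in J}p_j/Z$. By the equivalence theorem, $P(i\in S)=p_i\,\partial\log Z/\partial p_i=p_i$. Writing $H$ for Shannon entropy, we have
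$$\log Z=H(S)+\sum_ip_i\log p_i+E\log D(S). \tag{6.5}$$

Let $S'$ be the systematic sample of Madow (1949), a choice suggested by the structure of largest minors in Farber and Postnikov (2016). Place half-open intervals of lengths $p_1,\dots,p_N$ consecutively in $[0,n+1)$, and select those that meet a uniformly shifted copy of $\mathbb Z$. Then $|S'|=n+1$ and $P(i\in S')=p_i$.

Put $q(j)=j(j-1)/2$. For a bounded integer-valued variable $X$ define
$$e(X)=E\,q(X-k)\ge0,$$
where $k$ is an integer with $k\le EX\le k+1$. If $\alpha$ is the fractional part of $EX$, then $2e(X)=\operatorname{Var}X-\alpha(1-\alpha)$. So the choice of $k$ is immaterial.

For a set $C$ of indices, write $N_C=|S\cap C|$ and $e(C)=e(N_C)$. Complementary sets have the same value of $e$. If $C$ consists of consecutive indices, then $|S'\cap C|$ takes only the values $k$ and $k+1$, where $k=\lfloor EN_C\rfloor$. Since $\binom j2-q(j-k)$ is affine in $j$,
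$$E\binom{N_C}2-E\binom{|S'\cap C|}2=e(C). \tag{6.6}$$

*Step 2: the gain from systematic sampling.* Call an index *heavy* if $p_i>0.12$. There are at least two heavy indices, since otherwise $n+1\le1+0.24n$. Fix a heavy index $i_0$, and let $C_*$ be the set of all other indices. A *hierarchy* is a family consisting of $C_*$ and the sets obtained by splitting repeatedly into two nonempty parts, down to singletons. We claim that some hierarchy $\mathcal T$ satisfies
$$E\log D(S')-E\log D(S)\ge\log4\sum_{C\in\mathcal T}e(C). \tag{6.7}$$

Let $\sigma_{ij}=P(i,j\in S)-P(i,j\in S')$, so that $\sum_{i<j}\sigma_{ij}=0$. By Vandermonde's formula and the equality of the inclusion probabilities, the left side of (6.7) equals
$$-\log4\sum_{i<j}\sigma_{ij}\log_2|x_i-x_j|.$$

We represent the logarithm by a randomly shifted dyadic partition, a device familiar from Arora (1998). Let $U$ be uniform on $[0,1]$. Divide $\mathbb R$ into cells of length $2^{K+U}$ with a uniform shift, and bisect the cells repeatedly. For two points at distance $t$ and large $K$, the expected number of cells containing both is
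$$\int_{-\infty}^{K+1}(1-t2^{-u})_+\,du=K+1-\frac1{\log2}-\log_2t+o(1).$$
By (6.6), the left side of (6.7) is therefore
$$\log4\,\lim_{K\to\infty}E\sum_{\text{cells }Q}e(\{i:x_i\in Q\}).$$

All terms are nonnegative, and with probability tending to one a single initial cell contains all $x_i$. In that event, the distinct nonempty contents of the cells form a rooted binary tree. Suppress its root and hang the tree from the leaf $i_0$. The sets of leaves below the edges form a hierarchy. Each of them is the content of a cell or its complement, and different edges correspond to different cells. Thus (6.7) holds for the hierarchy that minimizes its right side.

Combining (6.5) and (6.7) with $E\log D(S')\le\log D_{\max}$ gives
$$\log\frac Z{D_{\max}}\le H(S)+\sum_ip_i\log p_i-\log4\sum_{C\in\mathcal T}e(C). \tag{6.8}$$

*Step 3: an entropy inequality for one split.* Put $\tau=\log(4/\sqrt{11})=0.18734\ldots$

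**Lemma 6.2.** *If $X_1,X_2,X_3$ are bounded integer-valued variables with constant sum, then*
$$H(X_1,X_2)-\frac12\sum_{i=1}^3H(X_i)-\log2\sum_{i=1}^3e(X_i)\le\tau.$$

*Proof.* Choose integers $k_i\le EX_i\le k_i+1$ with $\sum(X_i-k_i)\in\{1,2\}$. Replace $X_i$ by $X_i-k_i$ in the first case and by $k_i+1-X_i$ in the second. As $q(1-j)=q(j)$, we may then assume that $\sum X_i=1$ and $e(X_i)=Eq(X_i)$.

We pass to a trilinear form, as in Carlen and Cordero-Erausquin (2009). Put $b_k=2^{-q(k)}$ and
$$\Lambda(f_1,f_2,f_3)=\sum_{i+j+k=1}b_ib_jb_k\,f_1(i)f_2(j)f_3(k).$$
Let $\pi$ be the joint probability function, and let $f_i(k)=\sqrt{P(X_i=k)}$. The expression in the lemma equals
$$E\log\frac{\prod_ib_{X_i}f_i(X_i)}{\pi(X_1,X_2,X_3)},$$
which is at most $\log\Lambda(f_1,f_2,f_3)$ by Jensen's inequality.

A symmetric trilinear form on a Euclidean space attains its norm at three equal unit vectors [see Banach (1938)]. It therefore suffices to show that $\Lambda=\Lambda(f,f,f)\le4/\sqrt{11}$ for finitely supported $f\ge0$ with $\sum f(k)^2=1$.

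Write $x=f(0)$, $y=f(1)$, $u=f(-1)$ and $z^2=\sum_{k\in O}f(k)^2$, where $O=\mathbb Z\setminus\{-1,0,1\}$. The terms with no index in $O$ sum to $3x^2y+\frac32y^2u$. Those with exactly one index in $O$ sum to
$$\tfrac32xuf(2)+\tfrac3{32}u^2f(3)\le\tfrac32uz\sqrt{1-y^2}.$$
By the Cauchy-Schwarz inequality, the remaining terms sum to at most $3z^2\sup_k\sqrt{B_k}$, where
$$B_k=b_k^2\sum_{i,j\in O,\ i+j=1-k}b_i^2b_j^2.$$
If $k\notin\{-1,0,1,2\}$, then $b_k\le1/8$ and the sum is below 1. Otherwise $i$ and $j$ have opposite signs, and the sum is at most $\frac12\sum_{j\le-2}b_j^2\le1/64$. So $B_k\le1/64$ in both cases, and
$$\Lambda\le3x^2y+\tfrac32y^2u+\tfrac32uz\sqrt{1-y^2}+\tfrac38z^2.$$

If $y\ge1/2$, the third term is at most $\frac38u^2+\frac98z^2$. Substituting $x^2=1-y^2-u^2-z^2$ gives
$$\Lambda\le3y(1-y^2)+\tfrac32y^2u-\tfrac94yu^2\le3y-\tfrac{11}4y^3\le4/\sqrt{11}.$$

If $y\le1/2$, put $t=\sqrt{u^2+z^2}$. The last two terms sum to at most $t^2$, and $3y\le1+2y^2$. Hence
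$$\Lambda\le1+y^2\big(1-2y^2+\tfrac32t-2t^2\big)\le1+y^2\big(\tfrac{41}{32}-2y^2\big)\le\tfrac{153}{128}<4/\sqrt{11}.\qquad\Box$$

*Step 4: summation over the hierarchy.* For $C\in\mathcal T$ define
$$\Phi(C)=H(S\cap C)-\tfrac12H(N_C)+\sum_{i\in C}p_i\log p_i-e(C)\log2-\log4\sum_{C'\in\mathcal T,\ C'\subsetneq C}e(C').$$
For a singleton, $\Phi(\{i\})=\chi(p_i)$, where
$$\chi(p)=\tfrac12\big\{p\log p-(1-p)\log(1-p)\big\}.$$

Suppose that $C$ splits into $C_1$ and $C_2$, and let $I\ge0$ be the mutual information of $N_{C_1}$ and $N_{C_2}$. By the data processing inequality,
$$H(S\cap C)\le H(S\cap C_1)+H(S\cap C_2)-I. \tag{6.9}$$
Applying Lemma 6.2 to $N_{C_1},N_{C_2},-N_C$ yields
$$\Phi(C)\le\Phi(C_1)+\Phi(C_2)+\tau. \tag{6.10}$$

We also have $H(N_C)\ge H(N_{C_2}\mid N_{C_1})=H(N_{C_2})-I$. By subadditivity,
$$H(S\cap C_1)+\sum_{i\in C_1}p_i\log p_i\le-\sum_{i\in C_1}(1-p_i)\log(1-p_i)\le\sum_{i\in C_1}p_i.$$
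With (6.9) and $e\ge0$, these inequalities give a second bound,
$$\Phi(C)\le\Phi(C_2)+\sum_{i\in C_1}p_i. \tag{6.11}$$

Let $\ell(p)=0.21p+0.097$. Then
$$p\le\ell(p)\quad(p\le0.12),\qquad\chi(p)+\tau\le\ell(p)\quad(0.12\le p\le1). \tag{6.12}$$
To check the second inequality, put $G(p)=\chi(p)-0.21p$. It is enough to show that $G\le-0.0904$. On $[0.12,0.5]$ the function $G$ is convex, with $G(0.12)<-0.096$ and $G(0.5)=-0.105$. On $[0.5,1]$ it is concave, with $G(0.71)<-0.0911$ and $|G'(0.71)|<0.001$. The tangent at $0.71$ completes the check.

By induction, every $C\in\mathcal T$ that contains a heavy index satisfies
$$\Phi(C)\le\sum_{i\in C}\ell(p_i)-\tau.$$
For singletons this is (6.12). If both parts of $C$ contain a heavy index, use (6.10). If one part does not, call it $C_1$ and use (6.11) and (6.12).

Finally, $S\cap C_*$ determines $S$, and $N_{C_*}=n+1-\mathbf 1\{i_0\in S\}$. Since $C_*$ contains a heavy index, (6.8) gives
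$$\log\frac Z{D_{\max}}\le\Phi(C_*)+\chi(p_{i_0})\le0.21(n+1)+0.097(2n+1)-2\tau<0.404\,n<n\log\tfrac32.$$
This proves part (b). $\Box$

### Proof of Theorem 3.2

Let $\mathbf e_0,\dots,\mathbf e_n$ be the standard basis of $\mathbb R^{n+1}$. Consider first the design problem with the $2n+1$ regression vectors
$$\mathbf e_0,\dots,\mathbf e_n,\qquad\mathbf e_0+\mathbf e_1,\ \dots,\ \mathbf e_{n-1}+\mathbf e_n. \tag{6.13}$$
The ones in each vector are consecutive, so the matrix of these vectors is totally unimodular. Hence the largest determinant of a design with $n+1$ points is $(n+1)^{-(n+1)}$.

Give mass $p=1/3$ to $\mathbf e_1,\dots,\mathbf e_{n-1}$ and $p=2/3$ to the other vectors. The total mass is $n+1$. The matrix $\Sigma=\sum pvv^T$ is tridiagonal, with diagonal $(4,5,\dots,5,4)/3$ and off-diagonal entries $2/3$. Thus
$$\Sigma^{-1}=\big((-1/2)^{|j-k|}\big)_{j,k=0}^n,\qquad\det\Sigma=(4/3)^n.$$
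Every vector in (6.13) satisfies $v^T\Sigma^{-1}v=1$. By the equivalence theorem the weights $p/(n+1)$ are $D$-optimal, and so $\rho=(3/4)^n$.

The optimal information matrix is unique, and the $2n+1$ matrices $vv^T$ are linearly independent. The optimal weights are therefore unique. They are all positive, so $\Delta_{2n}<\Delta_{2n+1}$.

We now approximate (6.13) within the given model. For $t>1$, choose interior doses with $x(d_l)=\alpha+\beta t^l$ for $l=0,\dots,2n$, where $\alpha$ and $\beta\ne0$ depend on $t$. Put
$$\lambda_0(d_l)=h(d_l)^{-2}\,t^{-2\lfloor l^2/4\rfloor},$$
and $\lambda_0=0$ elsewhere. Up to signs and a common nonsingular linear map, the vectors $\sqrt{\lambda_0(d_l)}\,g(d_l)$ have the coordinates
$$t^{kl-k^2-\lfloor l^2/4\rfloor},\qquad k=0,\dots,n.$$
The exponent is $-(k-j)^2$ for $l=2j$, and $-(k-j)(k-j+1)$ for $l=2j-1$. As $t\to\infty$, the vectors therefore converge to (6.13).

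Ratios of determinants are unaffected by the linear map. So for a sufficiently large $t$,
$$\rho(\lambda_0)<(3/4)^n+\delta,\qquad\Delta_{2n}(\lambda_0)<\Delta_{2n+1}(\lambda_0).$$
By Lemma 2.1(iii), both inequalities hold for $\lambda_\varepsilon$ when $\varepsilon$ is small. This proves the theorem. Corollary 3.1 follows from (2.2) and the two theorems. $\Box$

### Proof of Theorem 4.1

The matrix in (4.1) dominates $w_*g_*g_*^T$, so $\Psi(\xi)\le1/w_*+1/w$. Every design has $\Psi\ge1$. This gives the lower bound.

For the upper bound, choose $n+1$ interior doses different from $d^*$ and from all doses of $\xi$. Apply Lemma 2.1 with $d^*$ as the first dose, $\lambda_0(d^*)=1$, and $\lambda_0=K$ at the new doses. By (i) and (ii), the matrix $B_\varepsilon$ in (4.1) converges to $w_*g_*g_*^T$. Whenever $g_*$ lies in its range,
$$g_*^TB_\varepsilon^-g_*\ge\frac{(g_*^Tg_*)^2}{g_*^TB_\varepsilon g_*}.$$
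Hence $\liminf\Psi(\xi)\ge1/w_*+1/w$.

The gradients at the new doses form a basis. Spread mass $\alpha\in(0,1)$ equally over their approximations from Lemma 2.1(i), and put mass $1-\alpha$ on the control. The criterion of this design tends to
$$\frac{C}{K\alpha}+\frac1{1-\alpha},$$
where $C$ does not depend on $K$ or $\alpha$. Letting $K\to\infty$ and then $\alpha\to0$ brings this value down to 1, which completes the proof. $\Box$
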